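\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tO}{\widetilde{\Omega}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{An Elementary Proof of the Tail Formula for the Approximate Sojourn Time of a Geometric Batch in the $M^{[X]}/M/1$ Processor-Sharing Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
For the stationary $M^{[X]}/M/1$ Processor-Sharing queue with geometric batch sizes, Guillemin, Quintuna Rodriguez and Simonian approximate the sojourn time $\Omega$ of a batch by a random sum $\tO$, whose tail they obtain by singularity analysis. We give a short, self-contained proof of their formula, with the same constant and for every stable load. It uses a pair of exponential martingales, one trigonometric integral and dominated convergence. The proof also shows that the distribution postulated for the summands of $\tO$ exists and is an explicit mixture of exponentials. The same tools give a direct proof of their exponential decay rate for the true sojourn time $\Omega$.
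\end{abstract}

\section{Introduction}

A virtualized network function often splits into jobs which share a processor, and it is complete only when its last job ends. The probability of missing a deadline is then the tail of the sojourn time $\Omega$ of a whole batch of jobs. A basic model is the $M^{[X]}/M/1$ Processor-Sharing (PS) queue. Batches arrive at rate $\varrho$, their size is geometric with parameter $q\in\,]0,1[$, jobs have unit mean, and $0<\varrho<1-q$.

For a single job, the mean sojourn time goes back to Kleinrock \emph{et al.}~\cite{KMR} and the distribution was found in~\cite{GQS18}. For a batch, Guillemin, Quintuna Rodriguez and Simonian~\cite{GQS19} introduced the approximation $\tO=U_1+\dots+U_J$. Here $J$ stands for the departure rank of the last job of the batch and the $U_\ell$ for inter-departure times. Their main result \cite[Prop.~4]{GQS19} is an equivalent for $\P(\tO>x)$ of the form $\mathrm{const}\cdot x^{-3/2}e^{-\gamma x}$, where $\gamma=(\sqrt{1-q}-\sqrt{\varrho})^2$. They also deduce from~\cite{GQS18} that $\Omega$ itself has decay rate $\gamma$ \cite[Cor.~1]{GQS19}. In later work with Nasri, they computed the Laplace transform of $\Omega$~\cite{GSNQ20} and obtained from it a tail of order $x^{-5/6}\exp(-\gamma x-bx^{1/3})$ with $b>0$~\cite{GSNQ21}. That finer result on $\Omega$ is neither used nor reproved here.

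The only earlier proof of the formula for $\tO$ known to us is that of~\cite{GQS19}. It solves the functional equation of the busy period, computes the transforms of the residual busy period, and finds the asymptotics of $\P(J=j)$ by Darboux's method and a Beta integral. It then locates the dominant singularity of a composed transform and applies a Tauberian theorem.

We replace this chain by three short steps, all in real variables. First, a martingale bound gives the only information needed on $J$, namely one exponential moment. Second, the law of the $U_\ell$, whose existence is a hypothesis in~\cite{GQS19}, is written down as a mixture of exponentials, so that its tail can be read off. Third, singling out the largest summand transfers this tail to $\tO$.

The tools are known. Busy period transforms were derived from martingales by Rosenkrantz~\cite{Ros}, and exponential mixtures of the kind used below were given for the $M/M/1$ queue by Abate and Whitt~\cite{AW}. The conclusion of the third step is a case of the theory of convolution equivalent distributions \cite{CNW,EG,DFK}. We prove it directly from an identity which Asmussen and Kroese~\cite{AK} used for simulation. Our contribution is the identification of the law of the $U_\ell$ and the resulting short proof.

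Sections~\ref{Sec:RBP} and~\ref{Sec:U} carry out the first two steps. Section~\ref{Sec:Tail} proves the tail formula for $\tO$ and, by a separate short argument, the decay rate of $\Omega$. Section~\ref{Sec:Concl} concludes.

\section{The queue after a batch arrival}
\label{Sec:RBP}

\subsection{Model and notation}

Batches arrive as a Poisson process with rate $\varrho$. Their sizes are independent with $\P(B=b)=pq^{b-1}$ for $b\geqslant1$, where $p=1-q$. Service requirements are independent and exponential with mean 1. Throughout, $0<q<1$ and $0<\varrho<p$. We set
$$
\beta=\sqrt{\varrho p},\qquad
\sigma_q^\pm=-(p+\varrho)\pm2\beta,\qquad
\gamma=-\sigma_q^+ ,
$$
so that $\varrho<\beta<p$ and $\gamma>0$.

A tagged batch of size $B$ enters the stationary queue at time~0. Let $N$ be the number of jobs present just after its arrival, $\tT$ the time at which the queue next empties (the residual busy period), and $\tM$ the number of departures in $]0,\tT]$. The sojourn time $\Omega\leqslant\tT$ is the time at which the last job of the tagged batch leaves. We write $\P_n$ and $\E_n$ for conditioning on $N=n$.

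The law of $N$ is geometric. Indeed, since arrivals are Poisson, the batch sees the stationary queue length distribution $(\pi_k)$, so that $\P(N=n)=p\sum_{k<n}\pi_kq^{n-1-k}$. For $n\geqslant1$, balancing the flows across the cut between $n-1$ and $n$ gives $\pi_n=\varrho\sum_{k<n}\pi_kq^{n-1-k}$. Therefore
$$
\P(N=n+1)=q\,\P(N=n)+p\,\pi_n=(q+\varrho)\,\P(N=n).
$$
It follows that $\P(N=n)=(p-\varrho)(q+\varrho)^{n-1}$ and
\begin{equation}
\E\bigl((q+\xi)^{-N}\bigr)=\frac{p-\varrho}{\xi-\varrho}<\infty,
\qquad \xi>\varrho.
\label{eq:N}
\end{equation}

All transforms will be expressed through the real parameter $\xi$, by means of
\begin{equation}
s_\xi=\xi+\frac{\beta^2}{\xi}-p-\varrho,
\qquad
z_\xi=1-\frac{s_\xi}{q+\xi}.
\label{eq:param}
\end{equation}
The map $\xi\mapsto s_\xi$ increases from $[\beta,\infty[$ onto $[-\gamma,\infty[$ and vanishes at $\xi=p$. Since $z_\xi=(1+\varrho-\beta^2/\xi)/(q+\xi)$, we have $z_\xi>0$ for $\xi>\varrho$. Finally, set
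\begin{equation}
u=z_\beta=\frac{1+\varrho-\beta}{q+\beta}=1+\frac{\gamma}{q+\beta}>1.
\label{eq:u}
\end{equation}

\subsection{Transforms of $\tT$ and $\tM$}

\begin{lemma}
\textbf{For $n\geqslant1$ and $\xi>\varrho$,}
$$
\E_n\bigl(e^{-s_\xi\tT}\bigr)\leqslant(q+\xi)^{-n},
\qquad
\E_n\bigl(z_\xi^{\tM}\bigr)\leqslant(q+\xi)^{-n}.
$$
\textbf{Both are equalities when $\xi\geqslant p$.}
\label{L:mart}
\end{lemma}

\begin{IEEEproof}
Until time $\tT$, the queue length can be represented as $X_t=n+A_t-D_t$, where $A_t$ counts the jobs arriving in $]0,t]$ and $D$ is an independent Poisson process with rate 1. The walk $X$ has negative drift and unit downward jumps. Thus $\tT<\infty$ a.s., $X_{\tT}=0$ and $D_{\tT}=\tM$.

As $\E((q+\xi)^{-B})=p/\xi$, we have for $z>0$
$$
\E\bigl((q+\xi)^{D_t-A_t}z^{D_t}\bigr)
=\exp\bigl(t\,[s_\xi+(z-1)(q+\xi)]\bigr).
$$
Take $z=1$ and $z=z_\xi$. Since the increments are stationary and independent,
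$$
(q+\xi)^{-X_t}e^{-s_\xi t}
\qquad\text{and}\qquad
(q+\xi)^{-X_t}z_\xi^{D_t}
$$
are positive martingales. Stop them at $\min(t,\tT)$ and let $t\to\infty$. Fatou's lemma gives the inequalities. If $\xi\geqslant p$, then $q+\xi\geqslant1$, $s_\xi\geqslant0$ and $z_\xi\leqslant1$. The stopped martingales are then bounded by 1, and equality holds.
\end{IEEEproof}

\begin{corollary}
\textbf{There is $v>u$ such that $\E(v^{\tM})<\infty$.}
\label{C:moment}
\end{corollary}

\begin{IEEEproof}
At $\xi=\beta$, the derivative of $s_\xi$ vanishes, so that of $z_\xi$ equals $-\gamma/(q+\beta)^2<0$. Hence $v=z_\xi>u$ for some $\xi\in\,]\varrho,\beta[$. Apply Lemma~\ref{L:mart} and~\eqref{eq:N}.
\end{IEEEproof}

\section{The inter-departure time}
\label{Sec:U}

In~\cite{GQS19}, the model inter-departure time $U$ is specified by asking that the sum of $\tM$ independent copies of $U$, also independent of $\tM$, be distributed as $\tT$. Its Laplace transform $U^*$ must therefore satisfy
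\begin{equation}
\E\bigl(U^*(s)^{\tM}\bigr)=\E\bigl(e^{-s\tT}\bigr),\qquad s\geqslant0.
\label{eq:defU}
\end{equation}
The generating function of $\tM$ is strictly increasing on $[0,1]$. By Lemma~\ref{L:mart}, condition~\eqref{eq:defU} is thus equivalent to
\begin{equation}
U^*(s_\xi)=z_\xi,\qquad \xi\geqslant p.
\label{eq:Uz}
\end{equation}
(The rational expression in \cite[Eq.~(35)]{GQS19} is $z_\xi$ written in terms of $\E(e^{-s_\xi\tT})=(p-\varrho)/(\xi-\varrho)$.)

\begin{lemma}
\textbf{Exactly one distribution on $[0,\infty[$ satisfies~\eqref{eq:defU}. It is a mixture of exponential distributions, $\E(e^{\gamma U})=u$, and its tail $F(x)=\P(U>x)$ satisfies}
\begin{equation}
F(x)\sim C_q\,\frac{e^{-\gamma x}}{x^{3/2}},
\qquad
C_q=\frac{\sqrt{\beta}}{2\sqrt{\pi}\,(q+\beta)^2},
\label{eq:tailU}
\end{equation}
\textbf{as $x\to\infty$.}
\label{L:U}
\end{lemma}

\begin{IEEEproof}
Uniqueness follows from~\eqref{eq:Uz}. For existence, let
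$$
w(\lambda)=\frac{1}{2\pi}\sqrt{(\lambda-\gamma)(\gamma+4\beta-\lambda)}
$$
on $[\gamma,\gamma+4\beta]$, and $w=0$ elsewhere. We use the classical semicircle integral
\begin{equation}
\int\frac{w(\lambda)\,\dd\lambda}{s_\xi+\lambda}=\frac{\beta^2}{\xi},
\qquad \xi\in\mathbb{R},\quad|\xi|\geqslant\beta.
\label{eq:semi}
\end{equation}
To check it, put $\lambda=p+\varrho-2\beta\cos\theta$ and $r=\beta/\xi$, which reduces it to
$$
\frac2\pi\int_0^\pi\frac{\sin^2\theta\;\dd\theta}{1-2r\cos\theta+r^2}=1 .
$$
This holds because the integrand is $\sum_{k\geqslant1}r^{k-1}\sin k\theta\,\sin\theta$ when $|r|<1$, and $(1\pm\cos\theta)/2$ when $r=\pm1$.

$\bullet$ \emph{The mixing measure.} Let $\lambda_0=1+\varrho/q$. Expanding both sides shows that, for $\xi\neq0$,
\begin{equation}
q\,(s_\xi+\lambda_0)=(q+\xi)\Bigl(q+\frac{\beta^2}{\xi}\Bigr).
\label{eq:factor}
\end{equation}
At $\xi=-\beta$, this gives $\lambda_0\geqslant\gamma+4\beta$. At $\xi_0=-\max(q,\beta^2/q)$, it gives $s_{\xi_0}=-\lambda_0$. Since $|\xi_0|\geqslant\beta$, formula~\eqref{eq:semi} shows that the nonnegative function $w(\lambda)/(q(\lambda_0-\lambda))$ has integral $m=\beta^2/(q|\xi_0|)\leqslant1$. Hence
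$$
\mu(\dd\lambda)=\frac{w(\lambda)\,\dd\lambda}{q(\lambda_0-\lambda)}
+(1-m)\,\delta_{\lambda_0}(\dd\lambda)
$$
is a probability measure on $]\gamma,\infty[$. (It is an affine image of a Marchenko--Pastur law.) Let $U$ be exponential with a random rate drawn from $\mu$, so that $F(x)=\int e^{-\lambda x}\mu(\dd\lambda)$.

$\bullet$ \emph{The transform.} Let $\xi\geqslant\beta$. Writing $s_\xi+\lambda_0=(s_\xi+\lambda)+(\lambda_0-\lambda)$, we get
$$
q\,(s_\xi+\lambda_0)\int\frac{\mu(\dd\lambda)}{s_\xi+\lambda}
=q+\int\frac{w(\lambda)\,\dd\lambda}{s_\xi+\lambda}
=q+\frac{\beta^2}{\xi}.
$$
By~\eqref{eq:factor}, this means that
\begin{equation}
\int\frac{\mu(\dd\lambda)}{s_\xi+\lambda}=\frac{1}{q+\xi},
\label{eq:stieltjes}
\end{equation}
and consequently
$$
\E\bigl(e^{-s_\xi U}\bigr)=\int\frac{\lambda\,\mu(\dd\lambda)}{s_\xi+\lambda}
=1-\frac{s_\xi}{q+\xi}=z_\xi .
$$
This proves~\eqref{eq:Uz} and, for $\xi=\beta$, that $\E(e^{\gamma U})=u$.

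$\bullet$ \emph{The tail.} At $\xi=\beta$, identity~\eqref{eq:factor} reads $q(\lambda_0-\gamma)=(q+\beta)^2$. As $y\downarrow0$, the density of $\mu$ at $\gamma+y$ is therefore equivalent to $\sqrt{\beta y}/(\pi(q+\beta)^2)$. For any $\varepsilon>0$, the rates above $\gamma+\varepsilon$ contribute at most $e^{-(\gamma+\varepsilon)x}$ to $F(x)$, while
$$
\int_0^\varepsilon\sqrt{y}\,e^{-xy}\,\dd y\sim\frac{\sqrt\pi}{2\,x^{3/2}}.
$$
Letting $x\to\infty$ and then $\varepsilon\to0$ gives~\eqref{eq:tailU}.
\end{IEEEproof}

\section{Tail estimates for the sojourn time}
\label{Sec:Tail}

\subsection{The approximate sojourn time $\tO$}

Hypotheses 1--3 of~\cite{GQS19} amount to the following definition. Given $B$ and $\tM$, let $J$ be the largest element of a uniformly chosen subset of $\{1,\dots,\tM\}$ with $B$ elements. Let $U_1,U_2,\dots$ be independent copies of $U$, independent of $J$, and set
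$$
\tO=U_1+\dots+U_J .
$$
We denote by $J^*$ the generating function of $J$. The next statement contains \cite[Prop.~4]{GQS19}.

\begin{proposition}
\textbf{Let $0<q<1$ and $0<\varrho<1-q$. Let $J$ be as above or, more generally, any integer random variable with $1\leqslant J\leqslant\tM$, independent of the $U_\ell$. As $x\to\infty$,}
\begin{equation}
\P(\tO>x)\sim\frac{H_qL_q}{2\sigma_q^+\sqrt\pi}\cdot
\frac{e^{\sigma_q^+x}}{x^{3/2}},
\label{eq:main}
\end{equation}
\textbf{where}
\begin{align*}
H_q&=\frac{\dd J^*}{\dd z}\bigl(U^*(\sigma_q^+)\bigr)<\infty,\\
U^*(\sigma_q^+)&=\frac{1+\varrho-\sqrt{\varrho(1-q)}}{q+\sqrt{\varrho(1-q)}},\\
L_q&=\frac{\sigma_q^+\sqrt{\sigma_q^+-\sigma_q^-}}
{2\bigl(q+\sqrt{\varrho(1-q)}\bigr)^2}.
\end{align*}
\label{P:main}
\end{proposition}

\begin{IEEEproof}
Lemma~\ref{L:U} and~\eqref{eq:u} give the stated value $U^*(\sigma_q^+)=u$. By Corollary~\ref{C:moment}, the radius of convergence of $J^*$ exceeds $u$, so that $H_q=\E(Ju^{J-1})<\infty$. Since $\sigma_q^+-\sigma_q^-=4\beta$, we have $L_q/(2\sigma_q^+\sqrt\pi)=C_q$. With $h(x)=x^{-3/2}e^{-\gamma x}$, it remains to show that $\P(\tO>x)/h(x)\to C_qH_q$.

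For $x>0$, set
$$
S=U_1+\dots+U_{J-1},\quad
Y_x=\max(U_1,\dots,U_{J-1},\,x-S),
$$
with $S=0$ and $Y_x=x$ if $J=1$. The event $\{U_J>Y_x\}$ says that $\tO>x$ and that the last summand exceeds all the others. Given $J$, the summands are exchangeable and a.s.\ distinct. This yields the identity of~\cite{AK},
\begin{equation}
\P(\tO>x)=\E\bigl(J\,\mathbf{1}_{\{U_J>Y_x\}}\bigr)=\E\bigl(J\,F(Y_x)\bigr).
\label{eq:AK}
\end{equation}

Almost surely $Y_x=x-S$ for large $x$, so~\eqref{eq:tailU} gives $F(Y_x)/h(x)\to C_qe^{\gamma S}$. To dominate this ratio, note that~\eqref{eq:tailU} and $F\leqslant1$ imply $F\leqslant Kh$ on $]0,\infty[$ for some constant $K$. We always have $Y_x\geqslant x-S$. As in~\cite{AK}, we also have $Y_x\geqslant x/J$, because $Y_x$ is the largest of $J$ numbers with sum $x$. Therefore
$$
\frac{J\,F(Y_x)}{h(x)}
\leqslant KJ\Bigl(\frac{x}{Y_x}\Bigr)^{3/2}e^{\gamma(x-Y_x)}
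\leqslant KJ^{5/2}e^{\gamma S}.
$$
The right-hand side has mean $K\,\E(J^{5/2}u^{J-1})$, which is finite by Corollary~\ref{C:moment}. Dominated convergence in~\eqref{eq:AK} now gives
$$
\frac{\P(\tO>x)}{h(x)}\longrightarrow
C_q\,\E\bigl(Je^{\gamma S}\bigr)=C_q\,\E\bigl(Ju^{J-1}\bigr)=C_qH_q ,
$$
which is~\eqref{eq:main}.
\end{IEEEproof}

\subsection{The decay rate of $\Omega$}

We finally prove \cite[Cor.~1]{GQS19}, which concerns the true sojourn time. There, the lower bound is taken from the analysis of a single job in~\cite{GQS18}. Here we use only the fact that a job is served slowly while the queue is long. The same mechanism underlies the logarithmic asymptotics of Mandjes and Zwart~\cite{MZ} for the $GI/GI/1$-PS queue.

\begin{proposition}
\textbf{In the stationary $M^{[X]}/M/1$-PS queue with geometric batches, $0<q<1$ and $0<\varrho<1-q$,}
$$
\lim_{x\to\infty}\frac1x\log\P(\Omega>x)=\sigma_q^+ .
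$$
\label{P:rate}
\end{proposition}

\begin{IEEEproof}
Lemma~\ref{L:mart} and~\eqref{eq:N} at $\xi=\beta$ give $\E(e^{\gamma\tT})<\infty$. Since $\Omega\leqslant\tT$, Markov's inequality yields the upper bound.

For the lower bound, let $G(t)=\P_1(\tT>t)$. This is the probability that the walk $X$ does not go below its starting point during $[0,t]$. By Lemma~\ref{L:mart} and~\eqref{eq:stieltjes},
$$
\E_1\bigl(e^{-s\tT}\bigr)=\int_0^\infty e^{-sx}F(x)\,\dd x,\qquad s\geqslant0 .
$$
Thus the decreasing function $F$ is the density of $\tT$ under $\P_1$, and $G(t)\geqslant F(t+1)$.

Fix $t>0$ and an integer $n>t/G(t)$, and mark one job of the tagged batch. Call the state \emph{good} if the marked job is present and the queue holds at least $n$ jobs. Start from a good state. With probability at least $G(t)$, the queue holds at least $n$ jobs throughout the next $t$ time units. In a good state, the marked job leaves at rate at most $1/n$, so the probability that it leaves from a good state during that interval is at most $t/n$. The state at the end of the interval is therefore good with probability at least $G(t)-t/n$. By the Markov property,
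$$
\P(\Omega>kt)\geqslant\P(N\geqslant n)\,\bigl(G(t)-t/n\bigr)^k,\qquad k\geqslant1 .
$$
Since $\P(N\geqslant n)>0$, taking $k=\lceil x/t\rceil$ gives
$$
\liminf_{x\to\infty}\frac1x\log\P(\Omega>x)\geqslant\frac1t\log\bigl(G(t)-t/n\bigr).
$$
As $n\to\infty$, the right-hand side tends to $t^{-1}\log G(t)\geqslant t^{-1}\log F(t+1)$. By~\eqref{eq:tailU}, the last quantity tends to $-\gamma$ as $t\to\infty$.
\end{IEEEproof}

\section{Conclusion}
\label{Sec:Concl}

For geometric batches and any stable load, the tail formula of~\cite{GQS19} follows from the explicit law of $U$ and one exponential moment of $\tM$. The proof explains its two factors. The constant $L_q/(2\sigma_q^+\sqrt\pi)$ belongs to the tail of a single summand. The factor $H_q=\E(Ju^{J-1})$ counts the $J$ possible positions of one large summand, each of the others contributing a weight $u=\E(e^{\gamma U})$.

The equi-probability hypothesis on departure ranks affects only the value of $H_q$. Any other rank $J\leqslant\tM$, with summands independent of it, leads to the same order $x^{-3/2}e^{-\gamma x}$. By Proposition~\ref{P:rate}, all these approximations have the same exponential decay rate as $\Omega$.

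\end{document}
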